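# Reach and Speed of Policy Gradient Generalization in Language Model Planning: A Sharp Law for the Tabular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning is thought to generalize in planning because its rollouts reach states that supervised data miss. We determine the test error that this mechanism delivers in the model of Wang et al. (2025): tabular softmax policy gradient (PG) with 0–1 rewards, constant step and batch sizes, and no baseline or KL term. The graph is any fixed directed acyclic graph, and the vocabulary has $n$ tokens. The base model gives constant probability to each valid move and probability $\Omega(1/n)$ to every token.

PG eventually solves exactly the test pairs whose source is reachable from a training source for the same target. With high probability, however, it commits to one successor at each node. After $t\le e^n$ rollouts, a test source that lies $r\ge1$ departures from the committed paths has sampling error $(\log^{(2r)}t)^{-2\pm\xi}$. Here $\log^{(2r)}$ is the $2r$-fold logarithm, $\xi>0$ is arbitrary, and the implied factors do not depend on $n$ or $t$. A version of this law holds until time $\exp(\exp(cn))$, and this horizon is optimal up to $c$.

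We also exhibit a correct path that the frozen base model finds in $O(n)$ rollouts and that PG is likely to miss for $\exp(\exp(cn))$ rollouts. Drawing any fixed fraction of the rollouts from the frozen base model gives error $\tilde O(1/t)$ on every learnable pair.

## 1 Introduction

A planner is useful when it solves problems on which it was not trained. Experiments suggest that reinforcement learning (RL) gives language models this ability more readily than supervised fine-tuning (SFT) does (Chu et al., 2025). Other experiments suggest that RL rarely finds solutions beyond those of its base model (Yue et al., 2025).

Wang et al. (2025) study the issue through path planning on a graph, following Wang et al. (2024). They show that a step of policy gradient (PG) is a step of SFT on the model's own correct rollouts, and they attribute the advantage of PG to this additional data. They also show that the diversity of the rollouts declines. These two findings pull in opposite directions, and their PG theorems give no bound on the test error. We ask how much generalization survives the loss of diversity.

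We answer this question in the tabular model of their PG theorems, with 0–1 rewards and no baseline or KL term. We allow every acyclic graph, every constant step size and every fixed batch size. The base model must give constant probability to each valid move and probability $\Omega(1/n)$ to each of the $n$ tokens. Constants may depend on the graph and the training parameters, but never on $n$.

We first identify the test pairs that PG learns, and bound the time it takes (**Section 3**). They are the pairs whose source can be reached from a training source for the same target.

Our main result gives the error of each of these pairs (**Section 4**). With high probability, training selects a random *leader* among the successors of every node and keeps it for a time doubly exponential in $n$. The error of a test pair is governed by the least number $r$ of non-leader edges needed to reach its source from a training source. For $t\le e^n$ rollouts, the rates are as follows, up to an arbitrarily small change in the exponents.

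| Test source | Error under sampling |
|---|---|
| $r=0$ | $1/t$ |
| $r=1$ | $1/(\log\log t)^2$ |
| $r=2$ | $1/(\log\log\log\log t)^2$ |
| any $r\ge1$ | $1/(\log^{(2r)}t)^2$ |
| not reachable from a training source | constant |

All correct paths receive the same reward, so no reward gap causes this slowdown. We then plant a path whose last edge has base probability $\Theta(1/n)$. The frozen base model finds it in $O(n)$ rollouts, whereas PG can need doubly exponentially many.

Finally, we keep the update rule and let the frozen base model generate a fixed fraction of the rollouts (**Section 5**). Every learnable pair then has error $\tilde O(1/t)$. Appendix A discusses related work.

## 2 Preliminaries

### 2.1 Path Planning Data

Let $\mathcal G$ be a finite directed acyclic graph. Its nodes belong to a vocabulary of $n$ tokens, which may contain any number of other tokens. A prompt is a source–target pair. Each rollout draws its prompt independently from a training set of reachable pairs, and each training pair has probability at least $\mu>0$.

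Different targets will share no parameters, so we fix a target $i$ with a nonempty set $\mathcal O$ of training sources. We use the following notation.

- $\mathcal U$ is the set of nodes other than $i$ that can reach $i$.
- For $j\in\mathcal U$, the set $\mathcal C(j)$ consists of the children of $j$ in $\mathcal U\cup\{i\}$. These tokens are *valid* at $j$. All other tokens, including $j$, are *invalid* at $j$.
- The *closure* $\mathrm{Cl}\subseteq\mathcal U$ consists of $\mathcal O$ and its descendants in $\mathcal U$.
- $D=\max_j|\mathcal C(j)|$, and $L$ is the largest number of edges on a path ending at $i$.

A rollout *succeeds* if it reaches $i$ by valid moves. It then has reward 1, and otherwise it has reward 0. An end-of-sequence token can be included by appending one node after $i$.

### 2.2 The Policy Gradient Algorithm

As in Wang et al. (2025, Assumption 3.1 and Section 4), the logits depend on the target and the current node, and they are the trained parameters. We call $\theta_j\in\mathbb R^n$ the *row* of node $j$.

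Let $\pi^t$ be the policy that generates rollout $t+1$. If this rollout succeeds, each of its edges $(j,k)$ contributes the update

$$\theta_j\leftarrow\theta_j+\eta\big(\mathbf 1_k-\pi^t(\cdot\mid j)\big).\tag{1}$$

A failed rollout contributes nothing. With batch size $b$, the policy $\pi^t$ is the softmax of the logits after $b\lfloor t/b\rfloor$ rollouts. This is gradient descent on the unregularized 0–1 PG loss, summed over each batch.

Let $V_t(j)$ be the probability that sampling from $\pi^t$ solves the prompt $(j,i)$, with $V_t(i)=1$. The **error** of this prompt is $e_t(j)=1-V_t(j)$. Among the first $t$ rollouts, $N_j(t)$ counts the successful ones with target $i$ that pass through $j$. Likewise, $N_{jk}(t)$ counts those that use the edge $(j,k)$.

**Assumption 2.1 (Base model).** There is $\beta\in(0,1)$ such that, at every $j\in\mathcal U$, each valid token has probability at least $\beta$ under $\pi^0$, and each token has probability at least $\beta/n$.

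For fixed $n$, every model with finite logits satisfies this assumption for some $\beta$. Its purpose is to make the results uniform in $n$. Invalid tokens may have large probability, so the base model may prefer spurious edges.

**Conventions.** Positive constants $c,C$ may change from line to line. They depend only on $|\mathcal U|,\beta,\mu,\eta,b$, and on the parameters $\delta,\xi,\alpha$ where these occur. We write $f\asymp g$ for $cg\le f\le Cg$, and $\operatorname{Log}x=\log(e+x)$. All proofs are in the appendix.

## 3 The Reach of Policy Gradient in Planning

SFT changes only the rows that occur in its dataset. PG reaches the whole closure.

**Theorem 3.1 (Learnable pairs).** Suppose Assumption 2.1 holds.

1. If $j\in\mathcal U\setminus\mathrm{Cl}$, then $e_t(j)\ge\beta/(D+1)$ for all $t$.
2. If $j\in\mathrm{Cl}$, then $e_t(j)\to0$ almost surely.
3. For every $\delta>0$ there is $C$ such that, for each $\varepsilon\in(0,1)$, with probability at least $1-\delta$,
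$$e_t(j)\le\varepsilon\qquad\text{for all }j\in\mathrm{Cl}\text{ and all }t\ge(2/\varepsilon)^{\exp(Cn)}.$$

Part 2 is close to the infinite-exploration theorem of Robertson et al. (2025). Part 3 adds a time bound. The next section shows that its doubly exponential dependence on $n$ is necessary.

**Takeaway 1: Given enough time, PG generalizes to exactly the closure of its training prompts.**

## 4 The Speed of Generalization under Policy Gradient

### 4.1 The Test Error of Every Pair

A *choice of leaders* assigns a child $a(j)\in\mathcal C(j)$ to each $j\in\mathrm{Cl}$. The *deviation number* $r(j)$ is the least number of non-leader edges on a path from $\mathcal O$ to $j$. Define

$$\psi(x)=\Big(\operatorname{Log}\operatorname{Log}x+\frac{\operatorname{Log}x}{n}\Big)^2,\qquad \Psi_0(t)=t+1,\qquad \Psi_{r+1}(t)=\psi(\Psi_r(t)).$$

**Theorem 4.1 (Generalization law).** Suppose Assumption 2.1 holds, and let $\delta>0$ and $\xi\in(0,1/4]$. There are constants $c_*\in(0,1]$ and $c,C>0$, independent of $n$, with the following property. Put $T=\exp(\exp(c_*n))$. With probability at least $1-\delta$, there is one choice of leaders such that, for all $t\le T$ and all $j\in\mathrm{Cl}$,

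$$c\,\Psi_{r(j)}(t)^{-1-\xi}\le e_t(j)\le C\,\Psi_{r(j)}(t)^{-1+\xi},\tag{2}$$

$$c\,\Psi_{r(j)}(t)^{1-\xi}\le 1+N_j(t)\le C\,\Psi_{r(j)}(t)^{1+\xi}.\tag{3}$$

For each non-leader edge $(j,k)$, the quantity $1+N_{jk}(t)$ satisfies (3) with $r(j)+1$ in place of $r(j)$.

For $t\le e^n$ and $r\ge1$, we have $\Psi_r(t)\asymp(\operatorname{Log}^{(2r)}t)^2$. Also, $e^n\le T$ for all sufficiently large $n$, and the remaining values of $n$ can be absorbed into the constants. This gives the table in Section 1.

The two logarithms lost at each deviation have different causes. First, a row conserves the sum of its logits. Small decreases of many invalid logits therefore add up to a large increase of the leader's logit. A competing child whose logit stayed fixed would be tried only about $\log N$ times in $N\le e^n$ visits.

Second, the competitor's logit does not stay fixed. Each trial moves it like one step of a centered random walk. The trials nearly stop once the walk falls to level $-\log\log N$, which takes about $(\log\log N)^2$ steps.

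**Takeaway 2: Up to time $T$, PG learns at a polynomial rate only along one path per training prompt. While $t\le e^n$, each departure from these paths costs two logarithms.**

**Corollary 4.2 (Exploration and learning time).** In Theorem 4.1, the following can be required to hold on the same event.

1. For $t\le e^n$, at most $C(\operatorname{Log}\operatorname{Log}t)^{2+2\xi}$ successful rollouts with target $i$ use a non-leader edge, whereas at least $c\operatorname{Log}t-C$ rollouts with target $i$ fail.
2. If $n$ is sufficiently large and $r(j)\ge2$, the first time at which $e_t(j)\le(\log n)^{-3}$ lies between $\exp(\exp(cn))$ and $\exp(\exp(Cn))$.
3. At most $|\mathcal O|L$ nodes have $r(j)=0$, and at most $|\mathcal O|DL^2$ nodes have $r(j)\le1$.

For example, take a complete binary tree whose leaves point to $i$, and train on its root. The closure has $2^L-1$ nodes, and part 2 applies to all but $2L^2$ of them.

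The horizon $T$ is optimal up to the value of $c_*$. With $C$ from Theorem 3.1, the error at time $\exp(\exp(2Cn))$ is at most $2\exp(-e^{Cn})$ with probability at least $1-\delta$. At a node with $r(j)\ge1$, the lower bound in (2) would instead be $e^{-O(n)}$.

### 4.2 Discovering a New Path

So far, the base model has given constant probability to every valid edge. We now add an edge that it has to discover.

Let $z$ be an isolated node of $\mathcal G$ such that

$$\pi^0(z\mid j)\ge\beta\quad(j\in\mathrm{Cl}),\qquad \beta/n\le\pi^0(i\mid z)\le1/(\beta n).$$

Choose $J$ uniformly from $\mathrm{Cl}$, and form the *planted graph* by adding the edges $J\to z\to i$. The training prompts are unchanged. Let $\tau$ be the index of the first successful rollout with target $i$ that passes through $z$.

Before time $\tau$, the row of $z$ has never been updated. The model therefore solves the test prompt $(z,i)$ exactly as often as the base model does, under greedy decoding or at any temperature.

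**Theorem 4.3 (Discovery time).** Suppose that the original graph satisfies Assumption 2.1, and take $\delta$ and $T$ from Theorem 4.1. Sampling from the frozen base model gives $\mathbb E\tau\le Cn$. On-policy PG gives

$$\mathbb P(\tau\le T)\le\frac{|\mathcal O|L}{|\mathrm{Cl}|}+\delta+\frac{C\log n}{n},$$

where $L$ and $\mathrm{Cl}$ refer to the original graph.

The first term is small even on shallow graphs. For one source joined to $i$ by $w$ disjoint paths of length two, it equals $2/(w+1)$.

**Takeaway 3: Updating the sampler can raise the time needed to find a correct path from linear to doubly exponential in the vocabulary size.**

## 5 Analysis of Off-Policy Rollouts

We now change only the source of the data. In *mixed PG*, each rollout is generated by the frozen base model with probability $\alpha\in(0,1]$, and by the current model otherwise. The update is still (1), evaluated at the current policy and without importance weights.

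**Theorem 5.1 (Generalization of mixed PG).** Suppose Assumption 2.1 holds, and fix $\alpha\in(0,1]$ and $\delta>0$.

1. With probability at least $1-\delta$,
$$e_t(j)\le\frac{C(\operatorname{Log}t)^D}{t+1}\qquad\text{for all }t\ge0\text{ and all }j\in\mathrm{Cl}.$$
2. On the planted graph, the expected number of rollouts until $e_t(z)\le1/2$ is at most $Cn\log n$.

**Takeaway 4: Any fixed fraction of base-model rollouts removes the dependence of the rate on the deviation number, using outcome rewards alone.**

## 6 Conclusion

In the tabular planning model, exploration does carry PG to unseen prompts. The loss of diversity determines how slowly this happens, and Theorem 4.1 gives the rate for every pair on every acyclic graph. A frozen sampler restores a rate of nearly $1/t$.

The constants may be large for deep graphs or small step sizes, so the law describes a fixed graph as $t$ and $n$ grow. We do not treat cycles, reward baselines, KL regularization or parameters shared between rows. Shared parameters provide a second route to generalization, and their interaction with the effects found here remains open.

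## References

- T. Chu et al. SFT memorizes, RL generalizes: A comparative study of foundation model post-training. arXiv:2501.17161, 2025.
- B. Davis. Reinforced random walk. *Probability Theory and Related Fields* 84, 1990.
- W. M. Hirsch. A strong law for the maximum cumulative sum of independent random variables. *Communications on Pure and Applied Mathematics* 18, 1965.
- A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
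- Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158, 2026.
- S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.
- J. Shen, S. Milani, A. Krishnamurthy, J. T. Ash. Endogenous forgetting in RL post-training. arXiv:2611.35529, 2026.
- A. Sinha, S. Elango, D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.
- S. Wang, Y. Shen, S. Feng, H. Sun, S.-H. Teng, W. Chen. ALPINE: Unveiling the planning capability of autoregressive learning in language models. *NeurIPS*, 2024.
- S. Wang, Y. Shen, H. Sun, S. Feng, S.-H. Teng, L. Dong, Y. Hao, W. Chen. Benefits and pitfalls of reinforcement learning for language model planning: A theoretical perspective. arXiv:2509.22613, 2025.
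- S. Wei, J. Kim. Provable benefits of RLVR over SFT for reasoning models: Learning to backtrack efficiently. arXiv:2606.22938, 2026.
- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837, 2025.

## Appendix A. More Related Works

**Exploration by policy gradient.** Mei et al. (2024) prove global convergence of stochastic gradient bandits at any constant step size. Robertson et al. (2025) allow tied rewards, show that every action is sampled infinitely often, and extend convergence to finite-horizon decision processes. This is the closest work on exploration. Theorem 4.1 determines how often each correct alternative is used in the planning model, uniformly in the vocabulary size.

**Slow optimization.** Li et al. (2021) construct decision processes on which exact softmax PG needs super-exponential time. Huang et al. (2026) construct a bandit on which PG destroys the coverage of a good base model. These results concern the training objective on specially built instances. Here the training error decays at rate nearly $1/t$, and the bounds on test error are two-sided and hold on every acyclic graph.

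**RL for language models.** Mousavi-Hosseini and Erdogdu (2026) identify a barrier to outcome-reward learning caused by low base-model likelihood. Theorem 4.1 applies even though every correct path has constant base probability. Ran-Milo et al. (2026) and Wei and Kim (2026) prove benefits of RL on structured graph tasks. Sinha et al. (2026) study mode collapse under the expected gradient. Training on correct samples from earlier policies is a familiar remedy, studied empirically by Shen et al. (2026). The contribution of Theorem 5.1 is its rate.

**Techniques.** Conservation of the logit sum appears in Wang et al. (2025, Theorem 4.2). Splitting a logit into drift and noise is used by Mei et al. (2024). The common clock $S$ below is in the spirit of Rubin's construction for reinforced processes (Davis, 1990). Lemma B.2 includes a weak martingale form of the theorem of Hirsch (1965). We also use optional stopping and the maximal inequalities of Kolmogorov and Ville.

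## Appendix B. Basic Estimates

### B.1 Two Martingale Lemmas

**Lemma B.1.** Let $I_m$ be adapted indicators whose conditional probabilities given the past are $p_m$. With probability at least $1-2\delta$, for all $m$,

$$\tfrac12\sum_{l<m}p_l-\log\tfrac1\delta\le\sum_{l<m}I_l\le2\sum_{l<m}p_l+\log\tfrac1\delta.$$

*Proof.* Apply Ville's inequality to the supermartingales $\exp\big(\lambda\sum I_l-(e^\lambda-1)\sum p_l\big)$ with $\lambda=\pm1$. ∎

**Lemma B.2.** Let $M$ be a martingale with $M_0=0$ and increments bounded by $\eta$. Put $v_m=1+\langle M\rangle_m$, where $\langle M\rangle$ is the predictable quadratic variation, and let $\gamma\in(0,1/4)$. With probability at least $1-\delta$, for all $m$,

$$\max_{l\le m}|M_l|\le Cv_m^{1/2+\gamma},\qquad 1+\max_{l\le m}(-M_l)\ge c\,v_m^{1/2-\gamma}.$$

The constants depend only on $\eta,\gamma,\delta$.

*Proof.* For $x=2,4,8,\dots$, let $\tau_x$ be the first time at which $v\ge x$. Kolmogorov's inequality gives

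$$\mathbb P\Big(\sup_{l\le\tau_x}|M_l|>Ax^{1/2+\gamma}\Big)\le CA^{-2}x^{-2\gamma}.$$

Summing over $x$ and taking $A$ large proves the first bound.

Next, let $\zeta$ be the exit time from $(-x^{1/2-\gamma},x^{1/2})$. The stopped process $M+x^{1/2-\gamma}+\eta$ is a nonnegative martingale, so an exit at the top has probability at most $Cx^{-\gamma}$. The product $(M+x^{1/2-\gamma}+\eta)(x^{1/2}+\eta-M)$ is also nonnegative up to $\zeta$. Taking expectations gives $\mathbb E\langle M\rangle_\zeta\le Cx^{1-\gamma}$, and hence $\mathbb P(v_\zeta\ge x)\le Cx^{-\gamma}$.

Thus the probability that $\tau_x<\infty$ and $M$ stays above $-x^{1/2-\gamma}$ through time $\tau_x$ is at most $Cx^{-\gamma}$. Sum over $x\ge x_0$ for a large constant $x_0$. The times with $v_m<2x_0$ are covered by reducing $c$. ∎

### B.2 The Dynamics of One Row

Fix $j\in\mathcal U$ and put $d=|\mathcal C(j)|$. A *visit* is a successful rollout with target $i$ through $j$. Let $t_1<t_2<\cdots$ be the indices of the visits. We index the row by the number $m$ of completed visits.

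- $\theta_k(m)$ is the logit of token $k$, and $R_k(m)$ counts the visits that chose $k$.
- $\pi_k(m)$ is the policy's probability of $k$ at the next visit, and $u(m)$ is its total probability of invalid tokens.
- $Z(m)=\sum_ke^{\theta_k(m)}$, and $W(m)$ is the part of this sum over invalid tokens.

Define

$$P_k(m)=\sum_{l<m}\pi_k(l),\qquad H(m)=\eta\sum_{l<m}u(l),\qquad S(m)=\sum_{l<m}\frac1{Z(l)},\qquad y=\operatorname{Log}S.$$

We write $\Delta$ for the increment from $m$ to $m+1$. The logits used for sampling differ from $\theta(m)$ by at most $\eta b$ in each coordinate. Hence

$$\theta_k=\theta_k(0)+\eta(R_k-P_k),\qquad \pi_k\asymp e^{\theta_k}/Z,\qquad u\asymp W/Z.\tag{4}$$

The same comparisons hold for $\pi^t(\cdot\mid j)$ and its invalid mass $u_t(j)$, with $m=N_j(t)$. We normalize $\theta(0)=\log\pi^0(\cdot\mid j)$.

**Lemma B.3.** The following hold for every sequence of visits, whichever policy generated it.

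**(a)** $\sum_{k\in\mathcal C(j)}(\theta_k-\theta_k(0))=H$ and $Z\ge\beta e^{H/d}$. The sequence $W$ is nonincreasing and at most 1. The increments of $H,S,y$ are bounded, and $V_t(j)\ge\nu:=(\beta/2)^{|\mathcal U|}$.

**(b)** For valid $k$, we have $-y-C\le\theta_k\le H+Cy$. For invalid $w$, we have $P_w\le Cy$.

**(c)** $\operatorname{Log}m\le H+Cy$ and $W/Z\ge e^{-H-Cy}$.

**(d)** $y\asymp\operatorname{Log}H+H/n$ and $e^{H/d}\le C(m+1)$. Consequently, for some constant $\kappa>0$,

$$1+H\asymp\operatorname{Log}m,\qquad y^2\asymp\psi(m),\qquad W/Z\le C(m+1)^{-\kappa}.$$

*Proof.* (a) Update (1) conserves the sum of all logits. The invalid logits only decrease, and their total decrease is $H$. This proves the identity and the claims about $W$. By the arithmetic–geometric mean inequality, the valid tokens contribute at least $\beta e^{H/d}$ to $Z$. Thus $\Delta S\le1/\beta$, and every row always gives probability at least $\beta/2$ to its valid tokens.

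(b) For every token,

$$e^{-\theta_k(m+1)}=e^{-\eta\Delta R_k}\Big(e^{-\theta_k}+e^{-\theta_k}(e^{\eta\pi_k}-1)\Big),\qquad e^{-\theta_k}(e^{\eta\pi_k}-1)\asymp\frac1Z.\tag{5}$$

For valid $k$ this gives $e^{-\theta_k}\le1/\beta+CS$, which is the lower bound. The identity in (a) then gives the upper bound. For invalid $w$, equation (5) gives $e^{-\theta_w}-e^{-\theta_w(0)}\asymp S$. Therefore

$$\eta P_w=\theta_w(0)-\theta_w\asymp\log\big(1+S\pi^0(w\mid j)\big)\le y.\tag{6}$$

(c) By (b), $Z(l)\le e^{H(m)+Cy(m)}$ for $l\le m$. Since $m=\sum_{l<m}Z(l)\Delta S(l)$, the first bound follows. There are $n-d\ge n/(d+1)$ invalid tokens, and each has $e^{\theta_w}\ge1/(n/\beta+CS)$. Thus $W\ge ce^{-y}$, which gives the second bound.

(d) Sum (6) over the invalid tokens. Assumption 2.1 gives a lower bound and Jensen's inequality gives an upper bound, so

$$H\asymp n\log(1+S/n).$$

If $S\le n$, then $H\asymp S$. If $S>n$, then $cn\le H\le CS$ and $y\asymp\operatorname{Log}n+\log(1+S/n)$. In both cases, $y\asymp\operatorname{Log}H+H/n$.

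By (a), $\Delta H\le Ce^{-H/d}$. The increments of $e^{H/d}$ are therefore bounded, so $e^{H/d}\le C(m+1)$. Conversely, (c) and $y\le C(1+H)$ give $\operatorname{Log}m\le C(1+H)$. The last two claims follow by substitution, using (a) for $W/Z$. ∎

For on-policy sampling, let $\mathcal F_m$ be generated by $t_{m+1}$ and all rollouts before it. This filtration is defined whenever $j$ has infinitely many visits almost surely. In arguments about one row, $V$ and $e$ denote their values at time $t_{m+1}-1$.

Given the past, a rollout is a Markov chain. Hence, given $\mathcal F_m$, the next visit chooses a valid token $k$ with probability

$$\tilde\pi_k=\pi_kV(k)/V(j)\asymp\pi_k.$$

The drift of its logit is

$$h_k:=\mathbb E[\Delta\theta_k\mid\mathcal F_m]=\eta\pi_k\frac{V(k)-V(j)}{V(j)}.\tag{7}$$

## Appendix C. Proof of Theorem 3.1

A row outside the closure is never updated. Its invalid mass is at least $\beta/(D+1)$, which proves part 1.

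Each rollout is a visit to a given training source with conditional probability at least $\mu\nu$. Training sources therefore have infinitely many visits. We propagate visits along edges.

**Claim.** Suppose that $j$ has infinitely many visits almost surely, and let $k\in\mathcal C(j)\cap\mathcal U$. For every $\delta>0$ there is $C$ such that, for every integer $X\ge2$,

$$\mathbb P\big(\exists t:\ N_j(t)\ge X^{\exp(Cn)},\ N_k(t)<X\big)\le\delta.$$

**Step 1: the negative drift is logarithmic.** In the row of $j$, let $\sigma$ be the first $m$ with $N_k(t_{m+1}-1)\ge X$. Define $B(0)=0$ and $\Delta B=(\eta/\nu)\tilde\pi_ke(k)$. By (7), $h_k\ge-\Delta B$.

Let $\rho_t(k)$ be the conditional probability that rollout $t+1$ has target $i$ and reaches $k$ by valid moves. Then

$$\mathbb EB(\sigma)\le C\,\mathbb E\sum_t\mathbf 1\{N_k(t)<X\}\,\rho_t(k)e_t(k).$$

Split a failure after $k$ according to the node $l$ at which it occurs. Since $V_t(l)\ge\nu$,

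$$\rho_t(k)e_t(k)\le\nu^{-1}\sum_{l\in\mathcal U}\mathbb P(\text{rollout }t+1\text{ is a visit to both }k\text{ and }l\mid\text{past})\,u_t(l).$$

For each $l$, we must therefore bound a sum of invalid masses over at most $X$ distinct visits to $l$. By Lemma B.3(d), the visits of index below $X^{1/\kappa}$ contribute at most $C\log X$ in total. Every later visit contributes at most $C/X$. Hence $\mathbb EB(\sigma)\le C\log X$.

Choose $A=K\log X$, with $K$ a large constant, so that $\mathbb P(B(\sigma)>A)\le\delta/2$. Let $\sigma'$ be the minimum of $\sigma$ and the first time at which $B>A$.

**Step 2: each window succeeds with probability at least $c/n$.** Put $A_q=10^qA$, and let $m_q$ be the first time at which $y\ge A_q$. These times are bounded by Lemma B.3. On $\{m_q<\sigma'\}$, consider the submartingale

$$Y(m)=\theta_k(m)+3A_q+B(m)-B(m_q),\qquad m\ge m_q.$$

Stop it at the earliest time $\zeta$ among $m_{q+1}$, $\sigma'$ and the first time at which $\theta_k\le-3A_q$.

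Lemma B.3 gives $Y(m_q)\ge2A_q-C$ and $Y(\zeta)\le CnA_q$. If $\theta_k(\zeta)\le-3A_q$, then $Y(\zeta)\le A_q+C$. For large $K$, optional stopping yields

$$\mathbb P\big(\theta_k(\zeta)>-3A_q\mid\mathcal F_{m_q}\big)\ge c/n.$$

On this event, $\sigma'\le m_{q+1}$. Otherwise $\theta_k>-3A_q$ throughout the window, and (4) gives

$$P_k(m_{q+1})\ge ce^{-3A_q}\big(S(m_{q+1})-S(m_q)\big)\ge ce^{7A_q}.$$

Then $R_k(m_{q+1})\ge ce^{7A_q}-3A_q/\eta\ge X$, which forces $\sigma\le m_{q+1}$.

**Step 3: conclusion.** For $q=\lceil Cn\rceil$, we get $\mathbb P(\sigma'>m_q)\le(1-c/n)^q\le\delta/2$. Also, $\sigma'=\sigma$ whenever $B(\sigma)\le A$. Finally, Lemma B.3 gives $\operatorname{Log}m_q\le CnA_q\le e^{Cn}\log X$. This proves the claim.

Letting $\delta\to0$ for each $X$ shows that $k$ also has infinitely many visits. By induction, so does every node of the closure. Moreover, for $j\in\mathrm{Cl}$,

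$$e_t(j)\le\sum_{l\in\mathrm{Cl}}u_t(l)\le C\sum_{l\in\mathrm{Cl}}(1+N_l(t))^{-\kappa}.\tag{8}$$

This proves part 2.

For part 3, apply Lemma B.1 at the training sources, and apply the claim along one path to each node. With probability at least $1-\delta$, all counts are at least $X$ by time $X^{\exp(Cn)}$. Now take $X=\lceil(C/\varepsilon)^{1/\kappa}\rceil$ in (8). ∎

## Appendix D. Proofs for Section 4

### D.1 A Row Selects a Leader

**Lemma D.1.** Fix $j\in\mathrm{Cl}$, $\xi\in(0,1/10]$, $\delta>0$ and $C_0\ge1$. There is $c_*\in(0,1]$ with the following property. Let $\sigma\le\exp(\exp(c_*n))$ be a stopping time such that

$$e(k)\le C_0(1+R_k(m))^{-9/10}\qquad(m<\sigma,\ k\in\mathcal C(j)).\tag{9}$$

With probability at least $1-\delta$, there is $a\in\mathcal C(j)$ such that, for all $m\le\sigma$,

$$c(m+1)^{-1-\xi}\le W/Z\le1-e^{\theta_a}/Z\le C(m+1)^{-1+\xi},\tag{10}$$

$$c\,\psi(m)^{1-\xi}\le1+R_k(m)\le C\psi(m)^{1+\xi}\qquad(k\in\mathcal C(j)\setminus\{a\}).\tag{11}$$

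The constants may also depend on $C_0$.

*Proof.* We discard a bounded number of events, each of probability at most $\delta$, and rescale $\delta$ at the end. Fix $\gamma>0$ small in terms of $\xi$ and $d$.

If $n$ is bounded, then $\sigma$ is bounded and the lemma follows from Lemma B.3. We may therefore assume that $n$ exceeds a large constant. All token indices below are valid tokens.

**Step 1: drift and variance.** By Lemma B.1, with high probability $1+R_k\asymp1+P_k$ for all $k$ and all times. We shorten $\sigma$ to the first time at which this comparison fails, which changes it only on a discarded event. Then (9) gives

$$e(k)\le C(1+P_k)^{-9/10}\qquad(m<\sigma).\tag{12}$$

Define

$$Q_k(m)=\sum_{l<m}\pi_k(l)(1-\pi_k(l))\le P_k(m),\qquad Q=\sum_kQ_k.$$

We have $V(k)-V(j)=uV(k)+\sum_{k'\ne k}\pi_{k'}(V(k)-V(k'))$. Thus (7) and (12) imply

$$|h_k|\le C\pi_ku+C\sum_{k'}(1+Q_{k'})^{-9/10}\Delta Q_{k'}.$$

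For $m'\le m\le\sigma$, summation gives

$$\sum_{m'\le l<m}|h_k(l)|\le C\sum_{m'\le l<m}\pi_k(l)u(l)+C(1+Q(m))^{1/10}.\tag{13}$$

Also, $\tilde\pi_k(1-\tilde\pi_k)\ge\nu^2\pi_k(1-\pi_k-u)$, so

$$\sum_k\mathbb E[(\Delta\theta_k)^2\mid\mathcal F_m]\ge c\,\Delta Q-Cu.\tag{14}$$

**Step 2: competition is rare.** For $x\ge2$, let $m_x$ be the first time at which $H\ge x$. This is a bounded stopping time. Put $Q^*=Q(m_{4x}\wedge\sigma)$.

Through time $m_{4x}$, Lemma B.3 gives $|\theta_k|\le Cx$ and $\sum u\le Cx$. Expand the increments of $\sum_k\theta_k^2$ and use (13), (14) and Jensen's inequality. We obtain

$$\mathbb EQ^*\le Cx^2+Cx(1+\mathbb EQ^*)^{1/10}.$$

Hence $\mathbb EQ^*\le Cx^2$, and

$$\mathbb P(Q^*>x^3)\le C/x.\tag{15}$$

**Step 3: a leader appears.** Suppose $d\ge2$. Let $k$ have the second largest valid logit, denoted $\theta_{(2)}$. By (4), $\pi_k$ is at most a constant times the probability of the top child, so $1-\pi_k\ge c$. Since $\Delta H\le C/Z$,

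$$\Delta Q\ge c\,e^{\theta_{(2)}}/Z\ge c\,e^{\theta_{(2)}}\Delta H.$$

Between $m_x$ and $m_{2x}$, the quantity $H$ increases by at least $x-\eta$. Suppose that $x$ is large, $m_{2x}\le\sigma$ and $Q^*\le x^3$. Then $\theta_{(2)}\le3\log x$ at some time in $[m_x,m_{2x})$.

Let $\zeta_x$ be the first time from $m_x$ onward at which $\theta_{(2)}\le3\log x$, and let $a_x$ be the top child at that time.

**Step 4: the leader persists.** On $\{\zeta_x<m_{2x}\wedge\sigma\}$, start at $\zeta_x$. Let $\zeta'$ be the first time at which one of the following happens:

- time $m_{4x}\wedge\sigma$ is reached;
- $Q>x^3$;
- some $k\ne a_x$ has $\theta_k\ge\gamma x$.

Before $\zeta'$, Lemma B.3(a) gives $\theta_{a_x}\ge x-(d-1)\gamma x-C$. Thus $\pi_k\le Ce^{-x/2}$ for $k\ne a_x$. By (13), the total absolute drift of such a logit is at most $Cx^{3/10}$.

The logit starts at or below $3\log x$. By Lemma B.3(b,d), it stays above $-C(\log x+x/n)$. Subtract this lower bound to make it nonnegative, and apply optional stopping and Markov's inequality:

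$$\mathbb P\big(\theta_k(\zeta')\ge\gamma x\mid\mathcal F_{\zeta_x}\big)\le C\big(x^{-7/10}+1/n\big).\tag{16}$$

Apply (15) and (16) at $x=2^px_0$ for $p\ge0$. The inequality $m_{2x}\le\sigma$ requires $2x\le Ce^{c_*n}$. For large $x_0$, at most $2c_*n$ values of $p$ satisfy this condition. The total probability of the exceptional events is therefore at most $Cx_0^{-7/10}+Cc_*$. Choose $x_0$ large and $c_*$ small to make this at most $\delta$.

Outside these events, whenever $m_{2x}\le\sigma$, all children other than $a_x$ have logits below $\gamma x$ on $[m_{2x},m_{4x}\wedge\sigma]$. In particular, $a_x$ is the unique top child on this interval. Consecutive intervals share an endpoint, so all these $a_x$ equal one child $a$.

Before $m_{2x_0}$, all valid logits are bounded. If $\sigma<m_{2x_0}$, choose $a$ arbitrarily. In every case,

$$\theta_k\le\gamma H+C\qquad(k\ne a,\ m\le\sigma).\tag{17}$$

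For $d=1$, this statement is vacuous.

**Step 5: the error of the row.** Lemma B.3(a) and (17) give

$$1-e^{\theta_a}/Z\le Ce^{-(1-d\gamma)H}.$$

The same bound holds for $\Delta H$, so $e^{(1-d\gamma)H}\le C(m+1)$.

Because $n$ is large, Lemma B.3(d) bounds each term $Cy$ in Lemma B.3(c) by $\gamma H+C$. Thus

$$m+1\le Ce^{(1+\gamma)H},\qquad W/Z\ge ce^{-(1+\gamma)H}.$$

For small $\gamma$, these four inequalities prove (10).

**Step 6: the other children.** Apply Lemma B.2 to the martingale

$$M(m)=\sum_{l<m}\big(\Delta\theta_k(l)-h_k(l)\big)$$

for each $k$. The rest of the argument is pathwise. Fix $k\ne a$ and $m\le\sigma$.

By (10), $1-\pi_a\le C(m+1)^{-9/10}$, so $1+P_a\ge c(m+1)$. Before $\sigma$, equation (12) then gives

$$e(j)\le1-\pi_a+e(a)\le C(m+1)^{-9/10}.$$

The sums of $\pi_ke(j)$ and of $\pi_k^2$ are therefore bounded. It follows that

$$v:=1+\langle M\rangle\asymp1+P_k\asymp1+R_k.$$

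Moreover, $|h_k|\le C\pi_k(e(k)+e(j))$. Summing and using (12) gives

$$|\theta_k-M|\le Cv^{1/10}.$$

We now use both halves of Lemma B.2. Its lower bound, together with $\theta_k\ge-y-C$, gives

$$c\,v^{1/2-\gamma}\le y+Cv^{1/10},\qquad\text{and hence}\qquad v^{1/2-\gamma}\le Cy.$$

Its upper bound, together with (4), gives

$$S(m)\le C\sum_{l<m}e^{-\theta_k(l)}\pi_k(l)\le Cv\exp(Cv^{1/2+\gamma}),\qquad\text{and hence}\qquad y\le Cv^{1/2+\gamma}.$$

Since $y^2\asymp\psi(m)$, these inequalities prove (11) for small $\gamma$. ∎

### D.2 Proof of Theorem 4.1

We use Lemma D.1 with $\xi'=\xi/3$, and divide the failure probability among the nodes.

**Errors in terms of visits.** We prove in reverse topological order that, for $t\le T$,

$$c(1+N_j(t))^{-1-\xi'}\le e_t(j)\le C(1+N_j(t))^{-1+\xi'}.\tag{18}$$

Suppose this holds for the children of $j$ in $\mathcal U$, with upper constant $C_0$. The target itself has error zero. Reduce $c_*$ if Lemma D.1 requires it.

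Let $\sigma$ be the first $m$ such that $t_{m+1}>T$ or (9) fails. This is a stopping time, and $\sigma\le T$. Since $N_k\ge N_{jk}$, the bounds for the children imply that $\sigma=N_j(\lfloor T\rfloor)$ on their good events.

Lemma D.1 now supplies a leader $a=a(j)$. For $t\le T$ and $k\ne a$,

$$c\,\psi(N_j)^{1-\xi'}\le1+N_{jk}\le C\psi(N_j)^{1+\xi'},\qquad 1+N_{ja}\asymp1+N_j.\tag{19}$$

The last comparison follows from the first, because $\psi(x)\le C(\operatorname{Log}x)^2$. We also have

$$u_t(j)\le e_t(j)\le1-\pi^t(a\mid j)+e_t(a).$$

Combining this with (10), (19) and the bound for $a$ proves (18).

**Visits in terms of time.** The function $\psi$ is increasing. Uniformly in $n$ and $x\ge1$,

$$\psi(Cx^2)\le C'\psi(x),\qquad \psi(x-1)\asymp\psi(x),\qquad \psi(x)\le Cx.$$

In particular, $\Psi_{r+1}\le C\Psi_r$.

We prove (3), with $\xi'$ in place of $\xi$, in topological order. At a training source, Lemma B.1 gives $1+N_j(t)\asymp t+1$ for all $t$, with high probability. At any other node, $N_j=\sum_pN_{pj}$, where $p$ ranges over its parents in the closure.

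By induction, $\psi(N_p(t))\asymp\Psi_{r(p)+1}(t)$. Thus (19) places $1+N_{pj}$ between $c\Psi_{r'}^{1-\xi'}$ and $C\Psi_{r'}^{1+\xi'}$. Here $r'=r(p)$ for a leader edge, and $r'=r(p)+1$ otherwise. The smallest $r'$ among the parents is $r(j)$.

This proves (3) and the assertion about edges. Substitution into (18) proves (2). ∎

### D.3 Proof of Corollary 4.2

We rescale $\delta$ to allow for the additional events below.

For part 1, sum the edge counts of Theorem 4.1 over the non-leader edges. To count failures, fix $o\in\mathcal O$. Rollout $t+1$ has target $i$ and fails with conditional probability at least $\mu u_t(o)$. In the row of $o$, Lemma B.3(d) gives

$$\sum_{t'<t}u_{t'}(o)\ge H(N_o(t))/\eta\ge c\operatorname{Log}t-C.$$

Now apply Lemma B.1.

For part 2, we have $\Psi_1(T)\le Ce^{2c_*n}$, and so $\Psi_2(T)\le C(\log n)^2$. If $r(j)\ge2$ and $n$ is large, (2) gives

$$e_t(j)\ge c(\log n)^{-2-2\xi}>(\log n)^{-3}\qquad(t\le T).$$

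Theorem 3.1 gives the upper bound on the time.

For part 3, the nodes with $r=0$ lie on $|\mathcal O|$ leader paths. Each of these nodes has at most $D-1$ non-leader edges. Each such edge starts a leader path containing at most $L$ nodes of $\mathcal U$. ∎

### D.4 Proof of Theorem 4.3

A base-model rollout follows a fixed path from a training source through $J$ and $z$ to $i$ with probability at least $c/n$. This proves the first claim.

For the second claim, run PG on the original graph, independently of $J$. Whenever a rollout with target $i$ reaches $J$ by valid moves and emits $z$, toss an independent coin with success probability $\pi^0(i\mid z)$. Failed rollouts cause no update. Until the first successful toss, the rows for target $i$ therefore evolve as they do on the planted graph. The time of this toss has the law of $\tau$.

In the original graph, $z$ is an invalid token. Use $\rho_t$ from Appendix C and the bound $V_t(j)\ge\nu$. For any integer $X\ge1$,

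$$
\begin{aligned}
\mathbb P\big(\tau\le T,\ N_j(\tau-1)<X\mid J=j\big)
&\le\frac1{\beta n}\,\mathbb E\sum_t\mathbf 1\{N_j(t)<X\}\,\rho_t(j)\pi^t(z\mid j)\\
&\le\frac{\mathbb EP_z(X)}{\beta\nu n}\le\frac{C\sqrt{\psi(X)}}n.
\end{aligned}
$$

Here $P_z$ is computed in the row of $j$, and the last step uses Lemma B.3(b,d).

Take $X=\lceil C\Psi_1(T)^2\rceil$, so that $\sqrt{\psi(X)}\le C\log n$. On the event of Theorem 4.1, every node with $r(j)\ge1$ has fewer than $X$ visits by time $T$. Since $J$ is independent of the original run, this event occurs together with $r(J)=0$ with probability at most $|\mathcal O|L/|\mathrm{Cl}|$. A union bound completes the proof. ∎

## Appendix E. Proof of Theorem 5.1

Fix $j\in\mathrm{Cl}$ and $k\in\mathcal C(j)$. Given the past, each rollout succeeds through $(j,k)$ with probability at least $\alpha\mu\beta^{|\mathcal U|}$. In particular, each visit to $j$ chooses $k$ with conditional probability at least $c$.

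Apply Lemma B.1 to the visits. Apply it again to the choices from each starting index $l$, with failure probability proportional to $\delta/(l+1)^2$. With probability at least $1-\delta$, in every row of the closure,

$$1+N_j(t)\ge c(t+1),\qquad R_k(m)-R_k(l)\ge c(m-l)-C\operatorname{Log}m\quad(l\le m).$$

Unroll (5) and use $Z\ge\beta e^{H/d}$. For $m\ge1$,

$$e^{-\theta_k(m)}\le C\sum_{l<m}e^{-H(l)/d}\,e^{-\eta(R_k(m)-R_k(l))}.$$

For a large constant $K$, the terms with $m-l>K\operatorname{Log}m$ sum to at most $C/(m+1)\le Ce^{-H(m)/d}$. Each remaining term satisfies

$$H(m)-H(l)\le C(m-l)(l+1)^{-\kappa}\le C.$$

Hence every valid token has

$$\theta_k(m)\ge H(m)/d-\log\operatorname{Log}m-C.$$

The valid logits sum to $H+O(1)$, so these lower bounds imply

$$\beta e^{H(m)/d}\le Z(m)\le Ce^{H(m)/d}(\operatorname{Log}m)^{d-1}.$$

Since $H$ increases and $W$ decreases, it follows that

$$\frac{W(l)}{Z(l)}\ge c(\operatorname{Log}m)^{1-d}\,\frac{W(m)}{Z(m)}\qquad(l\le m).$$

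The sum of the left side over $l\le m$ is at most $CH(m+1)\le C\operatorname{Log}m$. Therefore

$$\frac{W(m)}{Z(m)}\le\frac{C(\operatorname{Log}m)^d}{m+1}.$$

Substituting $m=N_j(t)$ and using the first inequality in (8) proves part 1.

For part 2, each rollout succeeds through $z$ with conditional probability at least $c/n$. While $\pi^t(i\mid z)<1/2$, each such rollout raises the logit of $i$ in the row of $z$ by at least $\eta/2$ and lowers all its other logits. The initial log-odds of $i$ are at least $\log(\beta/n)$. Thus $O(\log n)$ such rollouts, followed by the completion of one batch, give $e_t(z)\le1/2$. Their expected waiting time is $O(n\log n)$. ∎
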